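# A One-Step Proof of First-Moment Bounds for Networked Control Under Power-Limited Jamming and Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant subject to disturbance is controlled over a wireless channel whose failure probability depends on the power of a jammer. The jammer's energy on each time interval is bounded by an affine function of the interval's length. Cetinkaya, Ishii, and Hayakawa showed that bounded disturbances then give a bounded first moment of the state, provided that a weighted mean of the open- and closed-loop matrix norms is less than one. We prove their theorem by a one-step Lyapunov inequality, with no estimates of random products. We then deduce from it their theorem for disturbances with finite second moments, which imposes the same condition on the squared norms. An example compares the constants from the two proofs.

## I. Introduction

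A controller that sends its commands over a wireless link can be cut off from the plant by anyone able to emit enough interference. Interference costs energy, so it is natural to ask how much jamming energy a feedback loop can tolerate.

Such denial-of-service problems are surveyed in [1]. For deterministic attacks, De Persis and Tesi [2] established input-to-state stability under limits on attack duration and frequency. Cetinkaya, Ishii, and Hayakawa studied a model in which the interference power sets only the *probability* of a failure. They treated the disturbance-free case in [3], and time-varying and state-dependent interference in [4], [5]. In [6], which extends the conference report [7], they bounded the first moment of the state under disturbance, assuming an energy limit on every time interval. The main theorem of [6] concerns bounded disturbances. A companion theorem concerns disturbances with finite second moments.

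The only proof of these theorems known to us is the one in [6]. It expands the state into a sum of random products and rewrites the expectation of each product by a lemma from [3]. It then applies Jensen's inequality to a logarithm, and treats long and short intervals separately with the help of a threshold length. Two further lemmas, one for each theorem, sum the resulting estimates.

In this paper, we replace that analysis by a calculation over a single time step. We keep track of the energy that the attacker has spent beyond its allowance, and we discount a scalar upper bound of the state by the exponential of this excess. A tangent-line inequality shows that the discount pays for the additional failures, whatever power the attacker chooses. Apart from the disturbance term, the discounted quantity therefore contracts in mean at *every* step. The product expansion, the imported lemma, the logarithmic averaging, the threshold length, and the summation lemmas all become unnecessary. The companion theorem follows by applying the main theorem to a scalar system.

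The devices we use are known in other settings. The excess energy is the backlog of a queue with burstiness-constrained input, as in Cruz's network calculus [8]. Weighting a Lyapunov function by the exponential of an auxiliary timer is an established method for deterministic switched and hybrid systems; see, e.g., [9], [10]. Our contribution is to combine these devices with a tangent line of the failure-probability bound, so as to obtain a short proof of the results of [6].

Section II describes the system and the attacker. Section III states and proves the two theorems. Section IV gives an example, and Section V concludes.

We write $\mathbb N$ for the positive integers, $\mathbb N_0=\mathbb N\cup\{0\}$, and $\|\cdot\|_2$ for the Euclidean norm. The symbol $\|\cdot\|$ stands for an arbitrary vector norm on $\mathbb R^n$ and for the matrix norm it induces. Rescaling the vector norm leaves the matrix norm unchanged. By the equivalence of norms, we may thus assume that, for some $c\ge1$,
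$$\|y\|\le\|y\|_2\le c\|y\|,\qquad y\in\mathbb R^n. \tag{1}$$
Empty sums are zero.

## II. Networked Control Under Power-Limited Jamming

### A. Closed-Loop Dynamics

As in [6], the state evolves by
$$x(t+1)=Ax(t)+(1-l(t))BKx(t)+w(t),\qquad t\in\mathbb N_0, \tag{2}$$
from a fixed $x(0)=x_0\in\mathbb R^n$. The matrix $A$ is unstable (its spectral radius is at least one), $B$ is the input matrix, and $K$ is the feedback gain. The indicator $l(t)$ equals $1$ when the control packet is lost and $0$ otherwise. The disturbance $w$ is a stochastic process that may depend on $l$ in any way.

Let $a\triangleq\|A\|\ge1$ and $b\triangleq\|A+BK\|$. With $g(t)\triangleq b+(a-b)l(t)$, (1) and (2) give
$$\|x(t+1)\|\le g(t)\|x(t)\|+\|w(t)\|_2. \tag{3}$$

### B. Channel and Attack Model

Let $\phi_{\mathrm J}(t)\ge0$ be the possibly random interference power at time $t$. Failures are generated by
$$l(t)\triangleq\mathbb 1[r(t)\le p(\phi_{\mathrm J}(t))],$$
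where $p\colon[0,\infty)\to[0,1]$ is nondecreasing and $r(t)$ is uniform on $[0,1]$.

**Assumption 2.1.** For each $t\in\mathbb N_0$, the variable $r(t)$ is independent of the $\sigma$-algebra $\mathcal F_t$ generated by $\phi_{\mathrm J}(0),\dots,\phi_{\mathrm J}(t)$ and $r(0),\dots,r(t-1)$.

In [6], the variables $r(t)$ are independent of one another and of the entire process $\phi_{\mathrm J}$. This implies Assumption 2.1, which is all that we need. The energy limit is exactly that of [6].

**Assumption 2.2.** There are $\hat\kappa,\hat\phi_{\mathrm J}\ge0$ such that, for all integers $0\le s<t$,
$$\sum_{i=s}^{t-1}\phi_{\mathrm J}(i)\le\hat\kappa+\hat\phi_{\mathrm J}(t-s)\quad\text{almost surely.}$$

Following [3], [6], we fix a continuous, nondecreasing, concave function $\hat p\colon[0,\infty)\to[0,1]$ with $\hat p\ge p$. The stability conditions involve the numbers
$$\rho_q\triangleq(1-\hat p(\hat\phi_{\mathrm J}))\|A+BK\|^q+\hat p(\hat\phi_{\mathrm J})\|A\|^q,\qquad q\in\{1,2\}.$$

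## III. Analysis of First-Moment Boundedness

We first prove the theorem for bounded disturbances and then reduce the second-moment case to it.

### A. Jamming and Bounded Disturbance

**Theorem 3.1.** *Let system (2) satisfy Assumptions 2.1 and 2.2, and let $\|w(t)\|_2\le\overline w$ almost surely for each $t\in\mathbb N_0$. If $\rho_1<1$, then there are $\hat\mu,\hat d\ge0$ and $\hat\theta\in(0,1)$ for which*
$$\mathbb E[\|x(t)\|_2]\le\hat\mu\hat\theta^t\|x_0\|_2+\hat d\,\overline w,\qquad t\in\mathbb N. \tag{4}$$
*When $\hat\phi_{\mathrm J}>0$, one can take any $\hat\theta\in(0,1)$ with $\hat\theta\ge\rho_1$, together with*
$$\hat\mu=c\,e^{\hat\kappa/\hat\phi_{\mathrm J}},\qquad \hat d=\hat\mu/(1-\hat\theta). \tag{5}$$

Inequality (4) is the theorem of [6, Section III-C]. The disturbance bound is printed there for $t\in\mathbb N$, but it is needed, and used there, at $t=0$ as well.

The proof rests on the following deterministic fact.

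**Lemma 3.2.** *Let $h\colon[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and let $\psi,\theta>0$ satisfy $h(\psi)\le\theta$. Then there is $\lambda\in[0,1/\psi]$ such that $h(\phi)\le\theta e^{\lambda(\phi-\psi)}$ for all $\phi\ge0$.*

*Proof.* At the interior point $\psi$, the concave function $h$ has a supporting line. Its slope is nonnegative because $h$ is nondecreasing. Write this slope as $\lambda\theta$. Then
$$0\le h(\phi)\le\theta\big(1+\lambda(\phi-\psi)\big)\le\theta e^{\lambda(\phi-\psi)}.$$
At $\phi=0$, the first two inequalities give $\lambda\psi\le1$. ∎

*Proof of Theorem 3.1.* We may assume $\hat\phi_{\mathrm J}>0$, since a small increase of $\hat\phi_{\mathrm J}$ preserves Assumption 2.2 and, by the continuity of $\hat p$, the condition $\rho_1<1$. Fix $\hat\theta\in(0,1)$ with $\hat\theta\ge\rho_1$.

From $\rho_1<1\le a$ we get $b<a$. Thus Lemma 3.2 applies to $h\triangleq b+(a-b)\hat p$ with $\psi=\hat\phi_{\mathrm J}$ and $\theta=\hat\theta$, as $h(\hat\phi_{\mathrm J})=\rho_1$. Together with Assumption 2.1, it yields
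$$\mathbb E[g(t)\mid\mathcal F_t]=b+(a-b)p(\phi_{\mathrm J}(t))\le h(\phi_{\mathrm J}(t))\le\hat\theta e^{\lambda(\phi_{\mathrm J}(t)-\hat\phi_{\mathrm J})}. \tag{6}$$

Define the attacker's excess energy by
$$Q(t)\triangleq\max_{0\le s\le t}\ \sum_{i=s}^{t-1}(\phi_{\mathrm J}(i)-\hat\phi_{\mathrm J}).$$
This definition and Assumption 2.2 give $Q(0)=0$ and, almost surely,
$$0\le Q(t)\le\hat\kappa,\qquad Q(t+1)\ge Q(t)+\phi_{\mathrm J}(t)-\hat\phi_{\mathrm J}. \tag{7}$$

Let $z(0)\triangleq\|x_0\|_2$ and $z(t+1)\triangleq g(t)z(t)+\overline w$, so that $\|x(t)\|\le z(t)$ almost surely by (3). Our Lyapunov function is
$$V(t)\triangleq e^{-\lambda Q(t)}z(t).$$
It is nonnegative and $\mathcal F_t$-measurable, and by (7),
$$V(t+1)\le g(t)\,e^{-\lambda(\phi_{\mathrm J}(t)-\hat\phi_{\mathrm J})}\,V(t)+\overline w.$$
When we condition on $\mathcal F_t$ and use (6), the exponentials cancel:
$$\mathbb E[V(t+1)]\le\hat\theta\,\mathbb E[V(t)]+\overline w. \tag{8}$$
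Since $V(0)=\|x_0\|_2$, induction gives $\mathbb E[V(t)]\le\hat\theta^t\|x_0\|_2+\overline w/(1-\hat\theta)$. Finally, $\|x(t)\|_2\le cz(t)\le ce^{\lambda\hat\kappa}V(t)$ and $\lambda\le1/\hat\phi_{\mathrm J}$. This proves (4) with the constants (5). ∎

**Remark 3.3.** The proof allows the factor $e^{\hat\kappa/\hat\phi_{\mathrm J}}$ in (5) to be lowered to $e^{\lambda\hat\kappa}$. The dependence on $\rho_1$ cannot be improved in general. Indeed, take a scalar system with $A=a$, $A+BK=b$, $p=\hat p$, $\phi_{\mathrm J}\equiv\hat\phi_{\mathrm J}$, $w\equiv\overline w$, and $x_0\ge0$. Then
$$\mathbb E[|x(t)|]=\rho_1^tx_0+\frac{1-\rho_1^t}{1-\rho_1}\,\overline w.$$
Constants valid for all $x_0$ and $\overline w$ must therefore satisfy $\hat\theta\ge\rho_1$ and $\hat d\ge1/(1-\rho_1)$. ◁

**Remark 3.4.** The inequality $Q\ge0$ served only to bound the disturbance term. If $w\equiv0$, we can instead take $Q(t)=\sum_{i=0}^{t-1}(\phi_{\mathrm J}(i)-\hat\phi_{\mathrm J})$, and Assumption 2.2 is needed only for $s=0$. The same proof thus gives the disturbance-free proposition in the appendix of [6]. ◁

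### B. Jamming and Square-Integrable Disturbance

We turn to the theorem of [6, Section III-D].

**Theorem 3.5.** *Let system (2) satisfy Assumptions 2.1 and 2.2, and let $\mathbb E[\|w(t)\|_2^2]<\infty$ for each $t\in\mathbb N_0$. If $\rho_2<1$, then there are $\hat\mu,\hat f\ge0$ and $\hat\theta\in(0,1)$ for which*
$$\mathbb E[\|x(t)\|_2]\le\hat\mu\hat\theta^t\|x_0\|_2+\hat f\max_{0\le i<t}\big(\mathbb E[\|w(i)\|_2^2]\big)^{1/2},\qquad t\in\mathbb N. \tag{9}$$
*When $\hat\phi_{\mathrm J}>0$, one can take $\hat\theta$ and $\hat\mu$ as in Theorem 3.1, and $\hat f=c\,e^{\hat\kappa/(2\hat\phi_{\mathrm J})}/(1-\beta)$ for any $\beta\in(0,1)$ with $\beta^2\ge\rho_2$.*

*Proof.* As before, we may assume $\hat\phi_{\mathrm J}>0$. For the given process $l$, the state is the sum of its responses to $x_0$ and to $w$. Since $\rho_1^2\le\rho_2<1$, Theorem 3.1 with $\overline w=0$ bounds the first response by the first term of (9). It remains to treat $x_0=0$.

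Let $u(0)=v(0)=0$ and
$$u(t+1)\triangleq\beta^{-1}g(t)^2u(t)+1,\qquad v(t+1)\triangleq\beta v(t)+\|w(t)\|_2^2.$$
The Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$g(t)\sqrt{u(t)v(t)}+\|w(t)\|_2\le\sqrt{u(t+1)v(t+1)}.$$
Hence $\|x(t)\|\le\sqrt{u(t)v(t)}$, by (3) and induction.

The recursion for $u$ is a scalar instance of (2), with open-loop gain $a^2/\beta$, closed-loop gain $b^2/\beta$, and disturbance $1$. For this system, the number in the role of $\rho_1$ is $\rho_2/\beta\le\beta$. Theorem 3.1 for $u$, and induction for $v$, give
$$\mathbb E[u(t)]\le\frac{e^{\hat\kappa/\hat\phi_{\mathrm J}}}{1-\beta},\qquad \mathbb E[v(t)]\le\frac{\max_{0\le i<t}\mathbb E[\|w(i)\|_2^2]}{1-\beta}.$$
By (1) and the Cauchy–Schwarz inequality for expectations, $\mathbb E[\|x(t)\|_2]\le c\,(\mathbb E[u(t)]\,\mathbb E[v(t)])^{1/2}$. This is at most the second term of (9). ∎

## IV. Numerical Example

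Take the scalar system with $A=2$, $B=1$, and $K=-1.5$, so that $c=1$. Let $p(\phi)=\hat p(\phi)=1-0.9/(1+\phi)$, which is an outage probability of the Rayleigh-fading form used in [6]. Then $h(\phi)=2-1.35/(1+\phi)$. For an attacker with $\hat\phi_{\mathrm J}=0.25$ and $\hat\kappa=2$, we have $\rho_1=0.92$ and $h'(\hat\phi_{\mathrm J})=0.864$.

With $\hat\theta=0.92$ and $\lambda=0.864/0.92$, we find $e^{\lambda\hat\kappa}<6.6$. For disturbances bounded by $\overline w$, Remark 3.3 gives
$$\mathbb E[|x(t)|]\le6.6\,(0.92)^t|x_0|+82.5\,\overline w.$$
By the same remark, the coefficient of $\overline w$ cannot be smaller than $12.5$.

The formula in [6] is $\hat d=(a/\theta^*)^{T^*-1}/(1-\theta^*)+1$, where the integer $T^*$ must satisfy $\theta^*\triangleq h(\hat\phi_{\mathrm J}+\hat\kappa/T^*)<1$. Here this forces $T^*\ge21$, so that $\hat d>2^{20}/0.08>10^7$. The gap arises because that proof bounds short intervals as though every packet in them were lost. For parameters that permit a small $T^*$, the constants of [6] may be the smaller ones.

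## V. Conclusion

We derived the first-moment bounds of [6], under the same energy limit and norm conditions, from the one-step inequality (8). The channel enters through one supporting line, and the energy limit enters through the bound $Q\le\hat\kappa$. The result for square-integrable disturbances is a consequence of the result for bounded ones.
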